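# Minimax Functional Estimation under Wasserstein Contamination: The Price of Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Wasserstein-$r$ contamination, an adversary may move every observation, subject to a bound $\varepsilon$ on the average displacement. The moves may be independent or coordinated. Chao and Dobriban showed that in location estimation both adversaries lead to the same minimax rate, which the sample mean attains. We study how far this extends.

For *every linear functional of every convex model*, on any complete separable metric space, we determine both minimax risks up to constants. In absolute error they coincide, a sample average attains them, and they equal a modulus of continuity that combines entropy with transport.

For *quadratic* problems, coordination costs a power of the sample size. We find the minimax rates under coordinated contamination for estimating $\int f^2$ ($r>1$) and for goodness-of-fit testing ($r\ge2$), for every Hölder smoothness $s$ and dimension $p$. They contain a regime that is explained neither by sampling error nor by lack of identifiability. For example, let $r\ge2$, $p\ge4$, $s>p/4$ and $\varepsilon=n^{-1/2}$. Independent contamination then leaves the classical rates unchanged, while coordinated contamination replaces $p$ by $p+2$.

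## 1 Introduction

Measurement errors often affect all observations a little, rather than a few observations a lot. Wasserstein contamination models this by bounding the cost of transporting the clean sample to the observed one. Chao and Dobriban [8] distinguish two adversaries. Under *independent contamination* (IC), the observed sample is still i.i.d. Under *joint contamination* (JC), the displacement of each point may depend on the whole sample.

Their results for location, regression and pointwise density estimation suggest a simple picture. Classical linear estimators remain optimal, and the rate is the larger of the clean rate and the error that would persist with infinite data. In location estimation, IC and JC differ only by constants. They ask to what extent new methods are needed. Which parts of this picture are general? In particular, can coordination change the rate?

We answer these questions for linear functionals and for the two standard quadratic problems of nonparametric statistics; see Table 1.

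**Table 1.** Minimax absolute errors and separation radii. The last two rows are shown for $r\ge2$ and $s>p/4$. Theorems 6 and 7 cover JC for all $s>0$.

| Problem | IC rate | Additional term under JC |
|---|---|---|
| Linear functional, convex model | $\omega(1/n,\varepsilon)$, see (1) | none |
| Density at a point | $n^{-\frac{s}{2s+p}}+\varepsilon^{\frac{s}{s+1+p/r}}$ | none |
| Estimating $\int f^2$ | $n^{-\frac12}+\varepsilon+n^{-\frac{4s}{4s+p}}+\varepsilon^{\frac{2s}{s+1}}$ | $(\varepsilon^2/n)^{\frac{2s}{4s+p+2}}$ |
| Goodness of fit in $L^2$ | $n^{-\frac{2s}{4s+p}}+\varepsilon^{\frac{s}{s+1}}$ | $(\varepsilon^2/n)^{\frac{s}{4s+p+2}}$ |

Our contributions are the following.

1. For linear functionals of convex models, we characterize the IC and JC risks for all $n$, $\varepsilon$, $r$ and all power losses (Theorem 1). No moment, compactness or domination assumption is needed. The risk can be much larger than both the clean risk and the infinite-data error.

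2. For $\int f^2$ and for goodness of fit, we find the JC rates for every smoothness and dimension (Theorems 6 and 7). We also find the IC rates in a range that shows JC to be polynomially harder. For testing, this separation occurs for every $s$ and $p$, including $p=1$.

3. We identify a least favorable adversary. It acts sequentially, and turns uniform data *exactly* into a clean sample from a random alternative (Lemma 11).

4. We give a robust extension of U-statistics (Lemma 8). Its error depends only on the clean sample and on the cost of the contamination.

### 1.1 Notations

Throughout, $(\mathcal Z,d)$ is a complete separable metric space with closed balls $B(x,h)$. We fix $r\in[1,\infty)$, put $r^\star=r/(r-1)$, and write $W_r$ for the Wasserstein-$r$ distance. For $z,z'\in\mathcal Z^n$, let
$$d_n(z,z')=\Big(\frac1n\sum_{i=1}^n d(z_i,z_i')^r\Big)^{1/r}.$$
We write $\nu\phi=\int\phi\,d\nu$, and $\mathrm{KL}$ and $\chi^2$ for the usual divergences. For a random variable $X$, $\|X\|_m=(\mathbb E|X|^m)^{1/m}$.

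With $l=\lceil s\rceil-1$, the class $\mathcal P_p(s,L)$ consists of the densities whose derivatives of order $l$ are Hölder continuous with exponent $s-l$ and constant $L>0$. The domain is $\mathbb R^p$ in Section 2 and the torus in Section 3. Constants in $\lesssim$ and $\asymp$ never depend on $n$ or $\varepsilon$.

### 1.2 Contamination Models

We use the models of [8]. The clean sample is $Z\sim\mu^n$, where $\mu$ belongs to a model $\mathcal P$. We observe $Z'$.

- **IC:** $Z'\sim\nu^n$ for some $\nu$ with $W_r(\mu,\nu)\le\varepsilon$.
- **JC:** $Z'$ can be coupled with $Z$ so that $\mathbb E\,d_n(Z,Z')^r\le\varepsilon^r$.

IC is a special case of JC. We assume nothing else about the contaminated law.

### 1.3 Minimax Estimators and Risk

For a functional $\theta:\mathcal P\to\mathbb R$ and $a\ge1$, let
$$\mathcal M_J^{(a)}=\inf_{\hat\theta}\ \sup\ \mathbb E|\hat\theta(Z')-\theta(\mu)|^a,$$
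where the supremum is over $\mu\in\mathcal P$ and all joint contaminations. Define $\mathcal M_I^{(a)}$ in the same way. We omit the superscript when $a=1$.

### 1.4 Related Work

Minimax rates under Wasserstein contamination are known for several specific problems [8, 17, 22]. For Huber contamination, Chen, Gao and Ren [9] developed a general theory, based on the maximum of the clean rate and a modulus of continuity.

For clean data, the risk for a linear functional of a convex model is governed by a Hellinger modulus [10, 14, 20]. Since Wasserstein balls are convex, that theory applies to IC under its regularity hypotheses. It does not apply to JC, where the observations are dependent. The new content of Theorem 1 is the JC risk and its comparison with IC.

Combinations of entropy and transport appear in adversarial testing [1], in Yu's large deviation theorem for a fixed pair of product measures [21], and in robust confidence sets [7]. Jaffe, Yang, García Trillos and Sen [13] use the related Hellinger–Kantorovich geometry to trade variance against infinitesimal sensitivity in parametric models.

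The clean rates for our quadratic problems go back to Bickel and Ritov [2], Birgé and Massart [3], and Ingster [12]. Giné and Nickl [11] analyze kernel U-statistics for $\int f^2$. We know of no earlier rates for these problems under Wasserstein contamination.

Adaptive and oblivious adversaries have been compared in computer science. They are equivalent for statistical query algorithms [4], and in general up to a polynomial increase in sample size [5]. Closest to Section 3 is the work of Canonne, Hopkins, Li, Liu and Narayanan [6]. They separate the two adversaries in high-dimensional Gaussian mean testing, when a fraction of the points is replaced. After rescaling, the first branch of (4) below has the same form as Narayanan's adaptive term for that problem [19].

Our proofs use ideas from Smolyak's lemma in optimal recovery, McShane's extension [18], Knothe's triangular coupling [15], and Lepski's method [16].

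## 2 Linear Functionals

Let $\mathcal P$ be convex, and let $\theta:\mathcal P\to\mathbb R$ be affine and bounded. Examples include values and derivatives of smooth densities, and linear functionals of a mixing distribution. Define
$$\omega(\eta,\varepsilon)=\sup\Big\{|\theta(\mu_0)-\theta(\mu_1)|:\ \mu_j\in\mathcal P,\ \ \mathrm{KL}(\alpha_j\|\mu_j)\le\eta\ \ (j=0,1),\ \ W_r(\alpha_0,\alpha_1)\le\varepsilon\Big\}.\tag{1}$$
The auxiliary laws $\alpha_0,\alpha_1$ need not belong to $\mathcal P$.

**Theorem 1 (Linear functionals under IC and JC).** For all $n\ge1$ and $\varepsilon>0$, the following hold, with constants depending only on $r$ and $a$.

**(A)** We have $\mathcal M_I\asymp\mathcal M_J\asymp\omega(1/n,\varepsilon)$. This rate is attained by $\frac1n\sum_i\phi(Z_i')$ for a bounded Lipschitz function $\phi$.

**(B)** For every $a\ge1$,
$$\mathcal M_I^{(a)}\asymp\omega(1/n,\varepsilon)^a,\qquad \mathcal M_J^{(a)}\asymp\sup_{t\ge1}\,e^{-t}\,\omega(t/n,e^{t/r}\varepsilon)^a .$$

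The supremum in (B) appears because the JC budget holds only in expectation. It is matched by an adversary that acts with probability $e^{-t}$ and then contaminates independently. Thus, for any power loss, letting the move of one point depend on the other points gains only a constant factor.

**The two arguments of $\omega$ interact.** Let $n\ge2$ and $\varepsilon=1/n$. Let $\mu_0$ be Bernoulli$(1/2)$, let $\alpha_0$ be Bernoulli$(1/2+1/(2\sqrt n))$, and let $\mu_1$ be $\alpha_0$ translated by $\varepsilon$. Consider estimating $u$ in the model $(1-u)\mu_0+u\mu_1$, $u\in[0,1]$.

The supports of $\mu_0$ and $\mu_1$ are disjoint, so the clean risk is at most $n^{-1/2}$. Comparing means gives $\omega(0,\varepsilon)\le2n^{-1/2}$. However, $\mathrm{KL}(\alpha_0\|\mu_0)\le1/n$, so $\omega(1/n,\varepsilon)=1$, and the contaminated risk is of constant order.

For pointwise density estimation there is no such interaction. The next result extends the IC rate of [8] to JC and removes their smoothness assumption on the contaminated law. It is proved in Appendix A.2.

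**Corollary 2.** For estimating $f(x_0)$ over $\mathcal P_p(s,L)$, with $\varepsilon\le1$,
$$\mathcal M_I^{(a)}\asymp n^{-\frac{as}{2s+p}}+\varepsilon^{\frac{as}{s+1+p/r}},\qquad \mathcal M_J^{(a)}\asymp\mathcal M_I^{(a)}+\varepsilon^r .$$

We will use two properties of $\omega$. First,
$$\omega(t\eta,t^{1/r}\varepsilon)\le t\,\omega(\eta,\varepsilon)\qquad(t\ge1).\tag{2}$$
To see this, replace each law $\pi\in\{\mu_1,\alpha_0,\alpha_1\}$ by $\mu_0+(\pi-\mu_0)/t$, and use the joint convexity of $\mathrm{KL}$ and $W_r^r$. Second, taking $\alpha_0=\alpha_1=(\mu_0+\mu_1)/2$ shows that $\omega(\log2,0)=\sup\theta-\inf\theta$. We may assume that $\theta$ is not constant, so that $\omega(\eta,\varepsilon)>0$ for $\eta>0$.

### 2.1 Upper Bound

Fix $\eta,\varepsilon>0$ and put $w=\frac12\omega(2\eta,3\varepsilon)$. By (2), $2w\le3^r\omega(\eta,\varepsilon)$. Let $N(\mu)$ be the set of laws $\nu$ for which some $\alpha$ satisfies $\mathrm{KL}(\alpha\|\mu)\le\eta$ and $W_r(\alpha,\nu)\le\varepsilon$.

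**Lemma 3.** There is a bounded Lipschitz function $\phi$ such that $|\nu\phi-\theta(\mu)|\le w$ for all $\mu\in\mathcal P$ and $\nu\in N(\mu)$.

*Proof.* Equip the finite signed measures of total mass zero with the Kantorovich–Rubinstein norm of the metric $d\wedge1$. Suppose that $\nu_j\in N(\mu_j)$, with witnesses $\alpha_j$, and that $\|\nu_0-\nu_1\|<\delta^2$, where $\delta<1/2$.

Glue optimal couplings to obtain $(X_0,Y_0,Y_1,X_1)$ with marginals $\alpha_0,\nu_0,\nu_1,\alpha_1$. The event $G=\{d(Y_0,Y_1)\le\delta\}$ has probability at least $1-\delta$. Let $\alpha_j'$ be the law of $X_j$ given $G$. Then
$$W_r(\alpha_0',\alpha_1')\le\frac{2\varepsilon}{(1-\delta)^{1/r}}+\delta,\qquad \mathrm{KL}(\alpha_j'\|\mu_j)\le\frac{\eta+\mathsf h(\delta)}{1-\delta},$$
where $\mathsf h$ is the binary entropy. For the second bound, note that the average divergence of the two conditional laws from $\mu_j$ equals $\mathrm{KL}(\alpha_j\|\mu_j)$ plus the mutual information of $X_j$ and $\mathbf 1_G$. Fix $\delta=\delta(\eta,\varepsilon,r)$ so that the two bounds are at most $3\varepsilon$ and $2\eta$. Then $|\theta(\mu_0)-\theta(\mu_1)|\le2w$.

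Consequently, the convex set
$$D=\{(\theta(\mu_0)-\theta(\mu_1),\ \nu_0-\nu_1):\ \mu_j\in\mathcal P,\ \nu_j\in N(\mu_j)\}$$
is disjoint from the open convex set $O=(2w,\infty)\times\{\|\zeta\|<\delta^2\}$. By the Hahn–Banach theorem, some continuous linear map $(u,\zeta)\mapsto bu-\mathsf L\zeta$ is at most a number $c$ on $D$ and exceeds $c$ on $O$. Since $0\in D$, we have $c\ge0$. Taking $\zeta=0$ in $O$ gives $b>0$ and $c\le2wb$. Normalize so that $b=1$.

Fix $o\in\mathcal Z$ and set $\phi(z)=\mathsf L(\delta_z-\delta_o)$. This function is Lipschitz for $d\wedge1$, hence bounded. Finitely supported measures are dense, so $\mathsf L\zeta=\zeta\phi$ for all $\zeta$. The numbers $\theta(\mu)-\nu\phi$, for $\nu\in N(\mu)$, therefore lie in an interval of length $2w$. Adding a constant to $\phi$ centers this interval. ∎

**Lemma 4.** Let $Z\sim\mu^n$ with $\mu\in\mathcal P$. There is $V=V(Z)\ge0$ with $\mathbb P(V>u)\le2e^{-u}$ for $u\ge0$, such that simultaneously for all $z'\in\mathcal Z^n$,
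$$\Big|\frac1n\sum_i\phi(z_i')-\theta(\mu)\Big|\le2w\Big(1+\frac V{n\eta}+\frac{d_n(Z,z')^r}{\varepsilon^r}\Big).$$

*Proof.* Given laws $\alpha,\nu$, let $t=1+\mathrm{KL}(\alpha\|\mu)/\eta+W_r^r(\alpha,\nu)/\varepsilon^r$. If $t<\infty$, then both $\mu$ and $\mu+(\nu-\mu)/t$ belong to $N(\mu)$. Lemma 3 gives
$$|\nu\phi-\theta(\mu)|\le2wt.\tag{3}$$

Let $\phi^+(x)=\sup_y\{\phi(y)-2w\,d(x,y)^r/\varepsilon^r\}$, a bounded function. The supremum may be restricted to a countable dense set, so there are measurable near-maximizers $y(x)$. Apply (3) to the image $\nu$ of $\alpha$ under such a map. This shows that, for every $\alpha$,
$$\alpha\phi^+-\theta(\mu)\le2w\{1+\mathrm{KL}(\alpha\|\mu)/\eta\}.$$
By the Gibbs variational formula, $\log\int\exp\{\eta(\phi^+-\theta(\mu))/(2w)\}\,d\mu\le\eta$. Chernoff's bound then gives
$$\mathbb P\Big(\frac1n\sum_i\phi^+(Z_i)-\theta(\mu)>2w\Big(1+\frac u{n\eta}\Big)\Big)\le e^{-u}.$$
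Finally, $\phi(z_i')\le\phi^+(Z_i)+2w\,d(Z_i,z_i')^r/\varepsilon^r$. The same argument applies to $-\phi$ and $-\theta$. ∎

Taking $\eta=1/n$ yields $\mathcal M_J\le4\cdot3^r\omega(1/n,\varepsilon)$, which is the upper bound in (A). The upper bounds in (B) are deduced in Appendix A.1.

### 2.2 A Matching Lower Bound

In (1), the sample first fluctuates from $\mu_j$ to $\alpha_j$, and is transported afterwards. An IC adversary must transport first. The next lemma exchanges the two steps.

**Lemma 5 (Exchange of sampling and transport).** Suppose that $\mathrm{KL}(\alpha_j\|\mu_j)\le\eta$ for $j=0,1$, and that $W_r(\alpha_0,\alpha_1)\le\varepsilon$. Let $\tau=1/112$ and $\mu_\tau=(1-\tau)\mu_0+\tau\mu_1$. Then some law $\nu$ satisfies
$$W_r(\mu_0,\nu)\le\varepsilon,\qquad\chi^2(\nu\|\mu_\tau)\le\eta .$$

*Proof.* Let $\ell_j=d\alpha_j/d\mu_j$ and $\varphi(x)=x\log x-x+1$, so that $\int\varphi(\ell_j)\,d\mu_j\le\eta$. We use the inequalities $x\le6\varphi(x)$ for $x\ge2$, and $(x\wedge2-1)^2\le4\varphi(x)$ for $x\ge0$.

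Restrict an optimal coupling of $\alpha_0,\alpha_1$ to the set $\{(x_0,x_1):\ell_0(x_0)\le2,\ \ell_1(x_1)\le2\}$. This removes mass at most $12\eta$. The restricted coupling has marginals $\ell_j'\mu_j$, where $0\le\ell_j'\le\ell_j\wedge2$. Hence
$$\int(\ell_j'-1)^2d\mu_j\le2\int(\ell_j\wedge2-1)^2d\mu_j+4\int(\ell_j-\ell_j')\,d\mu_j\le56\eta .$$

Set $\nu=\mu_0+\tau(\ell_1'\mu_1-\ell_0'\mu_0)$. Since $\tau\ell_0'\le1$, this is a probability law. It is obtained from $\mu_0$ by moving mass along $\tau$ times the restricted coupling, so $W_r(\mu_0,\nu)\le\varepsilon$. Moreover,
$$\nu-\mu_\tau=\tau(\ell_1'-1)\mu_1-\tau(\ell_0'-1)\mu_0 .$$
The inequality $(x+y)^2/(u+v)\le x^2/u+y^2/v$ gives $\chi^2(\nu\|\mu_\tau)\le56\eta\{\tau+\tau^2/(1-\tau)\}\le\eta$. ∎

*Proof of the lower bounds in Theorem 1.* Take any configuration in (1) with parameters $(t/n,\varepsilon')$, and let $\nu$ be given by Lemma 5. Then $1+\chi^2(\nu^n\|\mu_\tau^n)\le e^t$. Put $\Delta=\tau|\theta(\mu_0)-\theta(\mu_1)|$. For an estimator $\hat\theta$, let $E=\{|\hat\theta-\theta(\mu_\tau)|\ge\Delta/2\}$.

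If $\nu^n(E)\ge1/2$, the Cauchy–Schwarz inequality gives $\mu_\tau^n(E)\ge e^{-t}/4$. The risk at $\mu_\tau$ is then at least $e^{-t}(\Delta/2)^a/4$, even without contamination. Otherwise, under $\nu^n$, the estimator misses $\theta(\mu_0)$ by at least $\Delta/2$ with probability at least $1/2$.

For IC, take $t=1$ and $\varepsilon'=\varepsilon$, so that $\nu^n$ is an admissible contamination of $\mu_0^n$. For JC, take $\varepsilon'=e^{t/r}\varepsilon$, so that $e^{-t}\nu^n+(1-e^{-t})\mu_0^n$ is admissible. Taking suprema proves the claims. ∎

## 3 Quadratic Functionals and Goodness of Fit

Now let $\mathcal Z=\mathbb R^p/\mathbb Z^p$ with the Euclidean distance. Any other $\ell_q$ distance changes only constants. The clean density $f$ lies in $\mathcal P_p(s,L)$. By periodicity, $\|f\|_\infty\lesssim1$ and $|f(x)-f(y)|\lesssim d(x,y)^{s\wedge1}$. We assume $n\ge2$ and $0<\varepsilon\le1$. Constants may depend on $p,s,L,r$, and on $\gamma$ in (5) below.

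We study two problems. The first is to estimate $Q(f)=\int f^2$. The second is to test $f=1$ against $\|f-1\|_2\ge\rho$, with contamination allowed under both hypotheses. Let $\rho_I$ and $\rho_J$ be the infima of the radii $\rho$ at which the two worst-case error probabilities can sum to at most $1/2$.

The rates are determined by spatial scales. Put $\Lambda(\lambda)=\lambda^{1/2}$ for $\lambda\ge1$, and $\Lambda(\lambda)=\lambda^{1/r}$ for $\lambda<1$. Define the *coordination scale* $h_C$ as the solution of $h^{2s+1}\Lambda(nh^p)=\varepsilon$. Explicitly,
$$h_C=\begin{cases}(\varepsilon^2/n)^{1/(4s+p+2)},&\varepsilon\ge n^{-(2s+1)/p},\\[2pt](\varepsilon^r/n)^{1/(r(2s+1)+p)},&\varepsilon<n^{-(2s+1)/p}.\end{cases}\tag{4}$$
Further, let
$$h_I=n^{-2/(4s+p)}\vee\varepsilon^{1/(s+1)},\qquad h_J=h_I\vee h_C .$$
Our IC upper bounds require that, for some fixed $\gamma>0$,
$$n\,h_I^{\,p+\gamma}\ge1.\tag{5}$$
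When $s>p/4$, this holds for every $\varepsilon$, with $\gamma=2s-p/2$.

**Theorem 6 (Estimating $\int f^2$).** Let $s>0$ and $p\ge1$.

**(A)** For every $r>1$, we have $\ \mathcal M_J\asymp n^{-1/2}+\varepsilon+h_J^{2s}$.

**(B)** For $r\ge2$, under (5), we have $\ \mathcal M_I\asymp n^{-1/2}+\varepsilon+h_I^{2s}$.

**Theorem 7 (Goodness of fit).** Let $s>0$, $p\ge1$ and $r\ge2$. Then $\rho_J\asymp h_J^s$. Under (5), $\rho_I\asymp h_I^s$.

**Polynomial separation.** Let $\varepsilon=n^{-b}$, with $b$ slightly larger than $(s+1)/(2s+p)$. Then $h_I=\varepsilon^{1/(s+1)}$, condition (5) holds, and $h_C/h_I$ grows as a power of $n$. Hence $\rho_J/\rho_I$ grows polynomially, for every $s$ and $p$.

**Two extra dimensions.** Let $r\ge2$, $p\ge4$, $s>p/4$ and $\varepsilon=n^{-1/2}$. Then
$$\rho_I\asymp n^{-\frac{2s}{4s+p}},\qquad\rho_J\asymp n^{-\frac{2s}{4s+p+2}},\qquad \mathcal M_I\asymp n^{-\frac12},\qquad\mathcal M_J\asymp n^{-\frac12}+n^{-\frac{4s}{4s+p+2}} .$$
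Coordination thus moves the smoothness threshold for root-$n$ estimation from $p/4$ to $(p+2)/4$.

**Phase transition.** The second branch of (4) corresponds to $nh_C^p<1$, when most observations have no neighbor within distance $h_C$. The adversary then spends its budget on the few that do, so the rate depends on $r$. This branch affects the rates only when $s<p/4$.

### 3.1 Upper Bound

Let $H$ be a smooth even kernel supported in $B(0,1/8)$, with integral one and vanishing moments of orders $1,\dots,l$. Put $K=2H-H*H$. For $h\le1$, view $K_h=h^{-p}K(\cdot/h)$ and $H_h=h^{-p}H(\cdot/h)$ as functions on the torus. Define the U-statistic and the leave-one-out density estimates
$$U(z)=\frac1{n(n-1)}\sum_{i\ne j}K_h(z_i-z_j),\qquad g_i^z(x)=\frac1{n-1}\sum_{j\ne i}K_h(x-z_j).$$

The statistic $U$ is sensitive to clumping. For instance, let $r=2$, $p>2\vee2s$, $K(0)\ne0$ and $\varepsilon=h^{s+1}$. An IC adversary can collapse a ball of mass $m\asymp\varepsilon^{2p/(p+2)}$ to a point. For $f=1$, this changes $\mathbb EU$ by order $m^2h^{-p}$, which is polynomially larger than the target $h^{2s}$. We therefore modify $U$.

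**The estimator.** Let $\mathsf c$ be one of the costs $\kappa\,d(x,y)^r$ or $\kappa\,\mathbf 1\{x\ne y\}$, where $\kappa>0$. Put $\mathsf c_n(y,z)=\frac1n\sum_i\mathsf c(y_i,z_i)$, and define
$$\Gamma(z)=\frac1n\sum_i\sup_x\big\{|g_i^z(x)-g_i^z(z_i)|-\mathsf c(x,z_i)\big\},$$
$$\widehat Q(z')=\inf_{y\in\mathcal Z^n}\big\{U(y)+\Gamma(y)+2^r\mathsf c_n(y,z')\big\}.$$
Both functions are continuous, by compactness. (For the second cost, first fix the set of coordinates allowed to change.)

**Lemma 8 (Robust extension).** For all $z,z'\in\mathcal Z^n$,
$$|\widehat Q(z')-U(z)|\le\Gamma(z)+2^r\mathsf c_n(z,z').$$

*Proof.* Since $K$ is even, $\sum_ig_i^z(y_i)=\sum_ig_i^y(z_i)$. Therefore
$$U(y)-U(z)=\frac1n\sum_i\{g_i^z(y_i)-g_i^z(z_i)\}-\frac1n\sum_i\{g_i^y(z_i)-g_i^y(y_i)\}.$$
It follows that
$$|U(y)-U(z)|\le\Gamma(y)+\Gamma(z)+2\mathsf c_n(y,z)\le\Gamma(y)+2^r\mathsf c_n(y,z')+\Gamma(z)+2^r\mathsf c_n(z,z').$$
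Rearranging and minimizing over $y$ gives the lower bound on $\widehat Q(z')$. The choice $y=z$ gives the upper bound. ∎

Clumps in the contaminated sample do not enter this bound, since $\Gamma$ is evaluated only at $z$.

To control $\Gamma$, we split $g_i^z$ into signal and noise. Write
$$\lambda=nh^p,\qquad R=\|f-1\|_2,\qquad F=K_h*f,\qquad S(x)=\sup_{B(x,h)}|\nabla F| .$$
Then
$$\|F\|_\infty\lesssim1,\qquad\|S\|_\infty\lesssim1+h^{s-1},\qquad\|S\|_2\lesssim R/h.\tag{6}$$
The last two bounds use $\int\nabla K_h=0$. Subtracting $f(x)$ from $f$ gives $|\nabla F(x)|\lesssim h^{(s\wedge1)-1}$. Subtracting $1$ gives $S(x)\lesssim h^{-p-1}\int_{B(x,2h)}|f-1|$, and Young's convolution inequality applies.

The next two moment bounds are proved in Appendix A.3.

**Lemma 9 (Noise).** Let $r>1$. Let $X_1,\dots,X_n$ be i.i.d. from a law $\nu$ with $\nu(B(x,h))\lesssim h^p$ for all $x$. Put
$$\xi=g_1^X-K_h*\nu,\qquad A=\sup_{B(X_1,h)}|\nabla\xi|,\qquad v=\lambda^{-1/2}\vee\lambda^{-1}.$$

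1. We have $\|A\|_{r^\star}\lesssim1/(h\Lambda(\lambda))$.
2. If $b>0$ is fixed and $T\ge h^{-b}v/2$, then $\mathbb E(2\|\xi\|_\infty-T)_+\lesssim h^{2s}$.

**Lemma 10 (Short independent moves).** Let $h_I\le h\le1$. Let $(X_i,X_i')$ be i.i.d. pairs with $X_i\sim f$, $d(X_i,X_i')\le h$ and $\mathbb E\,d(X_i,X_i')^2\le\varepsilon^2$. Then
$$\mathbb E|U(X')-Q(f)|\lesssim h^{2s}+\min\{\varepsilon+n^{-1/2},\ h^sR\}.$$
In particular, this holds for the clean sample.

*Proof of the upper bounds in Theorems 6 and 7.*

**Joint contamination: the noise.** Take $h=h_J$, so that
$$\varepsilon/h\le h^s,\qquad\varepsilon/h\le h^{2s}\Lambda(\lambda).\tag{7}$$
Use the cost $\mathsf c=w(d/\varepsilon)^r$, where $w\ge h^{2s}$ will be chosen below. Then $\mathbb E\,\mathsf c_n(Z,Z')\le w$. Since $g_1^Z=F+\xi$, we have $\mathbb E\Gamma(Z)\le G(F)+G(\xi)$, where
$$G(g)=\mathbb E\sup_x\Big\{|g(x)-g(Z_1)|-\frac w2\Big(\frac{d(x,Z_1)}{\varepsilon}\Big)^r\Big\}.$$
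We use the elementary bound
$$\sup_{u\ge0}\Big\{Du-\frac w2(u/\varepsilon)^r\Big\}\lesssim w\,(D\varepsilon/w)^{r^\star}\qquad(D\ge0).\tag{8}$$

By (7), (8) and Lemma 9, the points $x\in B(Z_1,h)$ contribute to $G(\xi)$ at most a constant times
$$w(\varepsilon\|A\|_{r^\star}/w)^{r^\star}\lesssim w(h^{2s}/w)^{r^\star}\le h^{2s}.$$
The other points contribute at most $\mathbb E(2\|\xi\|_\infty-T)_+$, where $T=\frac w2(h/\varepsilon)^r$. By (7),
$$2T\ge\begin{cases}h^{2s}(h/\varepsilon)\cdot(h/\varepsilon)^{r-1}\ge\lambda^{-1/2}h^{-s(r-1)},&\lambda\ge1,\\[2pt] h^{2s}\cdot h^{-2sr}\lambda^{-1}\ge\lambda^{-1}h^{-s(r-1)},&\lambda<1.\end{cases}$$
So part 2 of Lemma 9 applies with $b=s(r-1)$, and $G(\xi)\lesssim h^{2s}$. Lemmas 8 and 10 now give
$$\mathbb E|\widehat Q(Z')-Q(f)|\lesssim w+G(F)+\min\{\varepsilon+n^{-1/2},\ h^sR\},\tag{9}$$
with a constant that does not depend on $w$.

**Joint contamination: estimation.** Take $w=h^{2s}+\varepsilon$. By (6) and (7), $F$ is Lipschitz on the whole torus with constant $\lesssim w/\varepsilon$. Thus $G(F)\lesssim w$ by (8), and (9) gives the upper bound in Theorem 6(A).

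**Joint contamination: testing.** Let $r\ge2$, and take $w=Mh^{2s}$ for a large constant $M$. By (7), $T\ge M/2\ge2\|F\|_\infty$. Hence points outside $B(Z_1,h)$ do not contribute to $G(F)$. Since $r^\star\le2$, (6)–(8) give
$$G(F)\lesssim w(h^sR/w)^{r^\star}\le w+h^{2s}R^2/w=Mh^{2s}+R^2/M .$$
Also $h^sR\le Mh^{2s}+R^2/M$ and $Q(f)=1+R^2$. Therefore
$$\mathbb E|\widehat Q(Z')-1-R^2|\le C_1(Mh^{2s}+R^2/M),\tag{10}$$
where $C_1$ does not depend on $M$. Put $\rho=Mh^s$, and reject when $\widehat Q(Z')-1>\rho^2/2$. By Markov's inequality, the error probabilities sum to at most $6C_1/M$. For large $M$, this proves $\rho_J\lesssim h_J^s$.

**Independent contamination.** Let $r\ge2$ and $h=h_I$. Choose i.i.d. pairs $(Z_i,Z_i')$ with $\mathbb E\,d(Z_i,Z_i')^2\le\varepsilon^2$. Undo the long moves by setting $X_i'=Z_i'$ if $d(Z_i,Z_i')\le h$, and $X_i'=Z_i$ otherwise. The law $\nu$ of $X_i'$ satisfies $\nu(B(x,h))\le\int_{B(x,2h)}f\lesssim h^p$. Hence $\|K_h*\nu\|_\infty\le C_0$ for a constant $C_0$.

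Use the cost $\mathsf c=(2C_0+1)\mathbf 1\{x\ne y\}$. By Markov's inequality, $\mathbb E\,\mathsf c_n(X',Z')\lesssim\varepsilon^2/h^2\le h^{2s}$. Condition (5) gives $v\le h^{\gamma/2}$, so Lemma 9, applied to $X'$, yields
$$\mathbb E\Gamma(X')\le\mathbb E(2\|\xi\|_\infty-1)_+\lesssim h^{2s}.$$
Apply Lemma 8 with $z=X'$, and then Lemma 10. We obtain
$$\mathbb E|\widehat Q(Z')-Q(f)|\lesssim h^{2s}+\min\{\varepsilon+n^{-1/2},\ h^sR\}.$$
This is the upper bound in Theorem 6(B). It also implies (10), and therefore $\rho_I\lesssim h_I^s$. ∎

### 3.2 A Matching Lower Bound

The lower bounds hold for all $r\ge1$ and do not need (5).

**The alternatives.** Fix a nonzero $\psi\in C_c^\infty((0,1)^p)$ with $|\psi|\le1$, whose integral in the first coordinate vanishes identically. Let $\Psi(x)=\int_0^{x_1}\psi(u,x_2,\dots,x_p)\,du$, so that $|\Psi|\le1$.

Let $1/h$ be an integer, and divide the torus into $h^{-p}$ cubes of side $h$. Let $\psi_j$ and $\Psi_j$ be the copies of $\psi$ and $\Psi$ on the $j$th cube, obtained by rescaling the argument. For $m\in[-1,1]^{h^{-p}}$, define
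$$f_m=1+t\sum_jm_j\psi_j,\qquad T_m(x)=x+th\sum_jm_j\Psi_j(x)\,e_1,\qquad t=c_0h^s .$$
For a sufficiently small constant $c_0\le1/2$, every $f_m$ belongs to $\mathcal P_p(s,L)$. The map $T_m$ is a diffeomorphism of each cube with Jacobian $f_m$. Hence it sends $f_m$ to the uniform law.

Let $\sigma$ be a vector of independent uniform signs, and let $\bar P=\mathbb E_\sigma f_\sigma^{\otimes n}$. Every $f_\sigma$ satisfies
$$Q(f_\sigma)-1=\|f_\sigma-1\|_2^2=t^2\|\psi\|_2^2\asymp h^{2s}.\tag{11}$$

Creating one fixed alternative costs up to $ht$. A coordinated adversary only needs to create the mixture $\bar P$. It can do so more cheaply, by amplifying the fluctuations already present in the sample.

**Lemma 11 (Sequential coupling).** There is a coupling of $X\sim\bar P$ with an i.i.d. uniform sample $Y$ such that
$$\|d_n(X,Y)\|_r\le C_r\,h\,t^2\Lambda(nh^p),$$
where $C_r$ depends only on $r$. Moreover, $X_i$ is a function of $Y_1,\dots,Y_i$.

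*Proof.* Draw $\sigma$, and then $X\sim f_\sigma^{\otimes n}$. Let $m^{(i)}=\mathbb E[\sigma\mid X_1,\dots,X_{i-1}]$. The likelihood factorizes over cubes, so Bayes' formula gives
$$m_j^{(i)}=\tanh\Big(\sum_{k<i}\operatorname{artanh}\big(t\psi_j(X_k)\big)\Big).\tag{12}$$
Given $X_1,\dots,X_{i-1}$, the point $X_i$ has density $f_{m^{(i)}}$. Hence $Y_i=T_{m^{(i)}}(X_i)$ is uniform and independent of $X_1,\dots,X_{i-1}$. It follows that $Y$ is an i.i.d. uniform sample. Inverting the maps in order recovers $X_i$ from $Y_1,\dots,Y_i$.

Let $j$ be the cube containing $X_i$, and let $N$ be the number of earlier points in that cube. Then $d(X_i,Y_i)\le th|m_j^{(i)}|$. Under every $f_\sigma$, each cube has mass $h^p$. Thus $N\sim\mathrm{Bin}(i-1,h^p)$.

Condition on $\sigma$ and on the cubes of all observations. The sum in (12) then has $N$ independent terms, each at most $2t$ in absolute value. Since $\int\psi=0$, each term has mean
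$$\int\operatorname{artanh}(t\psi)(1+\sigma_jt\psi)=O(t^2).$$
By Hoeffding's inequality, the conditional $L^r$ norm of $m_j^{(i)}$ is at most a constant times
$$\min\{1,\ t\sqrt N+t^2N\}\le2t\sqrt N .$$
Finally, with $\lambda=nh^p$, the binomial moments satisfy $\mathbb EN^{r/2}\lesssim\lambda^{r/2}$ if $\lambda\ge1$, and $\mathbb EN^{r/2}\le\mathbb EN^{\lceil r\rceil}\lesssim\lambda$ if $\lambda<1$. So $\|\sqrt N\|_r\lesssim\Lambda(\lambda)$. Averaging the $r$th moments over $i$ completes the proof. ∎

*Proof of the lower bounds in Theorems 6 and 7.* Given a scale $h_*\le1$, take $h=1/\lceil1/h_*\rceil\in[h_*/2,h_*]$. We consider three choices, with $c_0$ sufficiently small.

- If $h_*=h_C$, the bound in Lemma 11 is $C_rc_0^2h^{2s+1}\Lambda(nh^p)\le\varepsilon$. So $\bar P$ is an admissible JC contamination of the uniform sample.
- If $h_*=\varepsilon^{1/(s+1)}$, the map $T_\sigma$ gives $W_r(f_\sigma,1)\le th\le\varepsilon$. So each $f_\sigma$ is an admissible IC contamination of the uniform law.
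- If $h_*=n^{-2/(4s+p)}$, we use Ingster's calculation. With $\sigma'$ an independent copy of $\sigma$,
$$1+\chi^2(\bar P\,\|\,1)=\mathbb E\Big(1+t^2h^p\|\psi\|_2^2\sum_j\sigma_j\sigma_j'\Big)^n\le e^{n^2t^4h^p/2}\le e^{c_0^4/2}.$$

In each case, every test of the uniform law against the alternatives $f_\sigma$ has worst-case error probabilities summing to at least $3/4$. By (11), the separation radius is $\gtrsim h_*^s$. Thresholding an estimator of $Q$ gives such a test, so the estimation risk is $\gtrsim h_*^{2s}$. The last two cases apply to IC, and all three apply to JC.

It remains to obtain the term $\delta=n^{-1/2}\vee\varepsilon$ in Theorem 6. Compare $1+u\psi$ and $1+u'\psi$, where $u=c_0/2$ and $u'=c_0(1+\delta)/2$. Their values of $Q$ differ by $\gtrsim\delta$.

If $\delta=n^{-1/2}$, their $\chi^2$ divergence is at most $c_0^2/n$. Suppose instead that $\delta=\varepsilon$. The maps $x+u\Psi(x)e_1$ and $x+u'\Psi(x)e_1$ have slope at least $1/2$ in the first coordinate. Their inverses therefore differ by at most $2|u-u'|\le\varepsilon$, so the two laws are within $W_r$ distance $\varepsilon$. In both cases, the two-point argument gives $\mathcal M_J\ge\mathcal M_I\gtrsim\delta$. ∎

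The same construction gives $\mathcal M_J\gtrsim h_J^{2s}$ for any functional $\int\Phi(f)$ with $\Phi$ twice continuously differentiable near $1$ and $\Phi''(1)\ne0$. Indeed, $|\int\Phi(f_\sigma)-\Phi(1)|\asymp t^2$ for small $c_0$. This includes the Shannon entropy.

## 4 Discussion

The picture suggested in [8] is largely correct for linear functionals of convex models. In absolute error, averages are optimal and coordination changes only constants, although sampling error and contamination can interact. For quadratic problems, a coordinated adversary can turn sampling noise into apparent signal, and this changes the rate.

Some cases remain open. We have not proved a matching JC upper bound for $\int f^2$ at $r=1$, or for testing when $r<2$. We have not determined the IC rates for the quadratic problems when $r<2$ or when (5) fails. Our estimators use knowledge of $\varepsilon$, and $\widehat Q$ is defined by a nonconvex minimization. We do not know whether the rates of Section 3 can always be attained in polynomial time.

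## Appendix A: Proofs

### A.1 Upper Bounds in Theorem 1(B)

**Independent contamination.** Let $m=\lceil a\rceil+1$. If $n<2m-1$, a constant estimator suffices, since $\sup\theta-\inf\theta=\omega(\log2,0)\lesssim\omega(1/n,\varepsilon)$ by (2).

Otherwise, form $2m-1$ disjoint blocks of size $\lfloor n/(2m-1)\rfloor$, and apply the estimator from part (A) to each. By (2), each block estimate has mean absolute error at most $b=C\omega(1/n,\varepsilon)$. The blocks are independent, so the error of their median exceeds $ub$ with probability at most $4^mu^{-m}$. Integrating this tail bound gives the claim.

**Joint contamination.** Let $M$ be the supremum in the statement. For each integer $j\ge1$, let $\hat\theta_j$ and $V_j$ be the average and the random variable from Lemma 4, with parameters $(j/n,e^{j/r}\varepsilon)$. If
$$V_j\le2j\quad\text{and}\quad d_n(Z,Z')^r\le e^j\varepsilon^r,\tag{13}$$
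then $|\hat\theta_j-\theta(\mu)|\le b_j$, where $b_j=4\cdot3^r(Me^j)^{1/a}$.

Let $J$ be the smallest index such that (13) holds for all $j\ge J$. Then
$$\mathbb P(J>j)\le\mathbb P\big(d_n(Z,Z')^r>e^j\varepsilon^r\big)+\sum_{i\ge j}2e^{-2i}.$$
Since $\mathbb E\,d_n(Z,Z')^r\le\varepsilon^r$, multiplying by $e^j$ and summing gives $\mathbb Ee^J\lesssim1$.

Take the smallest $j$ for which $\bigcap_{i\ge j}[\hat\theta_i-b_i,\hat\theta_i+b_i]$ is nonempty, and let $\hat\theta$ be the midpoint of this set. If there is no such $j$, set $\hat\theta=0$. Almost surely, the selected index is at most $J$. Hence $|\hat\theta-\theta(\mu)|\le2b_J$, and the risk is $\lesssim M\,\mathbb Ee^J\lesssim M$. ∎

### A.2 Proof of Corollary 2

By Theorem 1, it suffices to show that
$$\omega(\eta,\varepsilon)\asymp1\wedge h^s,\qquad h=\eta^{1/(2s+p)}\vee\varepsilon^{1/(s+1+p/r)}.$$
Substituting this into the supremum in Theorem 1(B) gives the stated rates; the term $\varepsilon^r$ corresponds to $e^t\asymp\varepsilon^{-r}$. The class is uniformly bounded and $\omega$ is monotone, so we may assume that $h$ is small.

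**Upper bound.** Let $\phi=H_h(\cdot-x_0)$ and $B=B(x_0,h)$, and take a configuration in (1). The smoothing bias is $\lesssim h^s$. Since $\mathrm{KL}$ dominates the squared Hellinger distance,
$$\alpha_j(B)\le2\mu_j(B)+2\eta\lesssim h^p,\qquad|\alpha_j\phi-\mu_j\phi|\lesssim(\eta/h^p)^{1/2}\le h^s .$$
Also, $|\phi(x)-\phi(y)|\lesssim h^{-p-1}d(x,y)\{\mathbf 1_B(x)+\mathbf 1_B(y)\}$. Hölder's inequality under an optimal coupling gives $|\alpha_0\phi-\alpha_1\phi|\lesssim\varepsilon h^{-1-p/r}\le h^s$.

**Lower bound.** Take a density in $\mathcal P_p(s,L/2)$ that is a positive constant near $x_0$. Multiply it by $1+c_0h^s\psi_1$, where $\psi_1$ is a single bump from Section 3.2, placed so that $|\psi_1(x_0)|=\|\psi\|_\infty$. The value at $x_0$ changes by order $h^s$. The divergence between the two laws is $\lesssim c_0^2h^{2s+p}$. The map of Section 3.2 shows that their $W_r$ distance is $\lesssim c_0h^{s+1+p/r}$. For small $c_0$, either the former is at most $\eta$ or the latter is at most $\varepsilon$. So the pair is admissible in (1). ∎

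### A.3 Auxiliary Results for Section 3

*Proof of Lemma 9.* For fixed $x$, let $A_x=\sup_{B(x,h)}(|\xi|+h|\nabla\xi|)$. Lift $\xi$ periodically to $\mathbb R^p$. The rescaled Sobolev inequality gives, for $m\ge1$,
$$A_x^m\lesssim\sum_{|\beta|\le p+2}h^{-p}\int_{|y-x|\le h}\big|h^{|\beta|}D^\beta\xi(y)\big|^m\,dy .$$
Each $h^{|\beta|}D^\beta\xi(y)$ is the centered average of $n-1$ i.i.d. variables. These variables are $O(h^{-p})$ and are nonzero with probability $O(h^p)$. The triangle inequality and Rosenthal's inequality therefore give
$$\|A_x\|_1\lesssim1,\qquad\|A_x\|_m\lesssim\lambda^{-1/2}+\lambda^{-1+1/m}\quad(m\ge2).$$

If $\lambda\ge1$, it follows that $\|A_x\|_{r^\star}\lesssim\lambda^{-1/2}$. If $\lambda<1$ and $r\le2$, taking $m=r^\star$ gives $\|A_x\|_{r^\star}\lesssim\lambda^{-1/r}$. If $\lambda<1$ and $r>2$, interpolation gives
$$\|A_x\|_{r^\star}\le\|A_x\|_1^{1-2/r}\|A_x\|_2^{2/r}\lesssim\lambda^{-1/r}.$$
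Since $X_1$ is independent of $\xi$, part 1 follows.

For part 2, cover the torus by $O(h^{-p})$ balls of radius $h$ to obtain $\mathbb E\|\xi\|_\infty^m\lesssim h^{-p}v^m$. Since $v\le h^{-p}$,
$$\mathbb E(2\|\xi\|_\infty-T)_+\le\frac{2^m\,\mathbb E\|\xi\|_\infty^m}{T^{m-1}}\lesssim h^{b(m-1)-2p}.$$
Choose $m\ge2$ with $b(m-1)\ge2s+2p$. ∎

*Proof of Lemma 10.* Since $h\ge h_I$, we have $\varepsilon/h\le h^s$ and $n^{-1}\le n^{-1}h^{-p/2}\le h^{2s}$. Let $\nu$ be the law of $X_1'$. Put $\zeta=\nu-f$, $\Delta_i=d(X_i,X_i')$ and $I=\mathbf 1\{d(X_1,X_2)\le3h\}$. Since $f$ is bounded, $\mathbb E[\Delta_i^2I]\lesssim\varepsilon^2h^p$ for $i=1,2$.

**Bias.** We have
$$\mathbb EU(X')-Q(f)=-\|f-H_h*f\|_2^2+2\,\zeta F+\iint K_h(x-y)\,d\zeta(x)\,d\zeta(y).$$
The first term is $O(h^{2s})$, and the second is $O(\varepsilon\|S\|_2)$. The third is the expectation of the mixed difference
$$K_h(X_1'-X_2')-K_h(X_1'-X_2)-K_h(X_1-X_2')+K_h(X_1-X_2).$$
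This difference is $O(h^{-p-2}\Delta_1\Delta_2I)$, so its expectation is $O(\varepsilon^2/h^2)=O(h^{2s})$.

**Variance.** Hoeffding's variance formula gives
$$\operatorname{Var}U(X')\le\frac4n\,\mathbb E\big(K_h*\nu(X_1')-1\big)^2+\frac2{n(n-1)}\,\mathbb EK_h(X_1'-X_2')^2 .$$
The last expectation is $O(h^{-p})$. For the first, write $K_h*\nu-1=K_h*(f-1)+K_h*\zeta$, and note that
$$|K_h*(f-1)(X_1')|\lesssim h^{-p}\int_{B(X_1,2h)}|f-1|,\qquad|K_h*\zeta(X_1')|\lesssim h^{-p-1}\,\mathbb E[\Delta_2I\mid X_1].$$
By the Cauchy–Schwarz inequality, these two terms have second moments $O(R^2)$ and $O(\varepsilon^2/h^2)$. Thus $\operatorname{Var}U(X')\lesssim R^2/n+h^{4s}$.

Combining the bounds,
$$\mathbb E|U(X')-Q(f)|\lesssim h^{2s}+\varepsilon\|S\|_2+R/\sqrt n .$$
By (6), the sum of the last two terms is $\lesssim h^sR$, and it is also $\lesssim h^{2s}+\varepsilon+n^{-1/2}$. ∎
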